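# The Secrecy Capacity of Finite Arbitrarily Varying Wiretap Channels with Common Randomness and a Codeword-Aware Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer who knows the transmitted codeword can disturb the receiver, and he can also pass information to the eavesdropper. Janda, Wiese, Jorswieck and Boche studied this model with common randomness (CR) known to the eavesdropper, requiring small leakage for every value of the CR. They stated a capacity formula under the assumption that a best channel to the eavesdropper exists.

We remove this assumption and give a single letter formula for every finite channel, also under an input constraint and a state constraint with positive budget. Only input letters on which the state has no effect on the eavesdropper contribute. Without constraints, the capacity is the smallest Csiszár–Körner secrecy capacity on these letters over the row convex closure of the main channel. Weak, strong and semantic secrecy give the same value.

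The result also corrects the earlier formula, which can be zero for a channel that satisfies its assumption and has positive capacity. Finally, $O(n)$ bits of CR always suffice at block length $n$. For a family of binary channels with a state constraint, $\Omega(n)$ bits are necessary to reach capacity under the maximum error criterion.

## I. Introduction

Wyner [2] and Csiszár and Körner [3] determined how fast one can communicate secretly over a known memoryless channel. If an active adversary selects a channel state at every time instant, one obtains the Arbitrarily Varying Wiretap Channel (AVWC). This paper treats the case in which the adversary sees the whole codeword before he selects the states.

### A. Arbitrarily Varying Channels with Side Information

Without an eavesdropper, this kind of jammer is well understood when CR is available. In [4], Langberg showed that $O(\log n)$ shared random bits achieve capacity against an adversary who sees the codeword and flips a fraction of its bits. In [5], Sarwate and Gastpar treated general finite channels, again with logarithmic CR. Their capacity is governed by the row convex closure of the channel family. Input and state constraints are studied in [6], and classical-quantum channels in [7].

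### B. Arbitrarily Varying Wiretap Channels

For a jammer without side information, Wiese, Nötzel and Boche [8] gave a multi letter formula for the CR assisted secrecy capacity. This capacity is continuous in the channel and requires only a vanishing rate of CR. In [9], Goldfeld, Cuff and Permuter found a single letter formula for type constrained states, and bounds for more general constraints. In [10], Boche, Cai, Chen and Geitz showed that strong and semantic secrecy capacities agree for ordinary AVWCs, but may differ in models with doubly exponentially many jamming strategies.

### C. Arbitrarily Varying Wiretap Channels with Side Information

The closest work is that of Janda, Wiese, Jorswieck and Boche [1]. Their Theorem 1 assumes a best channel to the eavesdropper and states that the capacity against a codeword-aware jammer is

$$
\max_{P_{\Psi X}}\Big(\min_{\theta} I(\Psi;Y_\theta)-\max_{\theta}I(\Psi;Z_\theta)\Big). \tag{1}
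$$

Here $\theta(s|x)$ ranges over the memoryless jamming rules, and $Y_\theta,Z_\theta$ are the resulting outputs. Channels without a best channel are not covered in [1], and neither are constraints or the minimal amount of CR.

The first arXiv version of [1] remarks informally that a cooperating jammer could encode the input into the states and thereby destroy secrecy. Our converse starts from a quantitative form of this observation.

### D. Contribution

We keep the capacity definition of [1] and prove the following for finite alphabets.

1. **A single letter capacity formula without structural assumptions** (Theorem 1). It allows an input constraint and a state constraint with positive budget. The converse needs only average error and weak secrecy. The direct part gives maximum error and semantic secrecy with $O(n)$ bits of CR.
2. **A linear lower bound on the CR** (Theorem 2). It holds under maximum error for a bit flipping jammer with a budget and an erasure eavesdropper, in an explicit parameter range. No positive rate of CR is needed if the eavesdropper is removed [4].
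3. **The scope of (1)** (Proposition 1 and Example 1). A best channel exists only if the state has no effect on the eavesdropper, or if the jammer can make her channel noiseless. Even in the first case, (1) can be strictly smaller than the capacity.

Section II contains the model and Section III the main results. Section IV compares them with [1]. The main proofs are in the appendices.

*Notation.* Logarithms are to base 2, $h$ is the binary entropy function, and $\|\cdot\|$ is the $\ell_1$ norm. The sets of distributions and of stochastic matrices are $\mathcal P(\mathcal X)$ and $\mathcal P(\mathcal S|\mathcal X)$. For two memoryless channels with outputs $Y$ and $Z$, we write

$$
C_S(W,V)=\max_{P_{\Psi X}}\big(I(\Psi;Y)-I(\Psi;Z)\big)
$$

for the secrecy capacity of [3]. For the method of types, see [11].

## II. System Model

Alice sends a message $J$ to Bob while Eve listens. All three know the CR $U$. The jammer knows the code and the channel input $X^n$, but he does not observe $U$.

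**Definition 1 (AVWC).** An AVWC consists of finite sets $\mathcal X,\mathcal S,\mathcal Y,\mathcal Z$ and channels $W(y|x,s)$ to Bob and $V(z|x,s)$ to Eve, used memorylessly.

We are also given costs $g:\mathcal X\to[0,\infty)$ and $\ell:\mathcal S\to[0,\infty)$, a state $s_0$ with $\ell(s_0)=0$, and budgets $\Gamma\ge\min_x g(x)$ and $\Lambda>0$. Sequences are *admissible* if $\sum_i g(x_i)\le n\Gamma$ and $\sum_i\ell(s_i)\le n\Lambda$, respectively. The *unconstrained* case $g=\ell=0$ is the model of [1].

Let $\mathcal F$ be the set of maps from inputs $x^n$ to admissible state sequences. Let $\mathcal F'$ be the set of such maps that may also depend on the message.

**Definition 2 (CR assisted code).** A code consists of a message set $\{1,\dots,J_n\}$ and a distribution $p_U$ on a finite set $\mathcal U_n$. For each $u$, it has a stochastic encoder $E_u(x^n|j)$ supported on admissible inputs, and disjoint decoding sets $\mathcal D_{j,u}\subset\mathcal Y^n$. Its maximum error is

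$$
\hat e=\max_{f\in\mathcal F}\max_j\sum_{u,x^n}p_U(u)E_u(x^n|j)\,W^n(\mathcal D_{j,u}^c|x^n,f(x^n)).
$$

The average error $\bar e$ is obtained by replacing $\max_j$ with the uniform average.

The value of $\hat e$ does not change if $\mathcal F$ is replaced by $\mathcal F'$. The message is independent of $U$, and it is uniform unless stated otherwise. Let $Z_f^n$ be Eve's output under the strategy $f$.

**Definition 3 (Secrecy capacity, as in [1]).** The capacity $C$ is the supremum of the rates $R$ for which there are codes with $\liminf\frac1n\log J_n\ge R$, $\hat e\to0$, and

$$
\lambda:=\max_{f\in\mathcal F}\max_u I(J;Z_f^n|U=u)\to0 .
$$

We use three further leakage measures:

$$
\begin{aligned}
\lambda_{\rm sem}&=\max_{f\in\mathcal F'}\max_u\max_{P_J}I(J;Z_f^n|U=u),\\
\lambda_{\rm cr}&=\sum_u p_U(u)\max_{f\in\mathcal F}I(J;Z_f^n|U=u),\\
\lambda_{\rm msg}&=\max_{f\in\mathcal F'}I(J;Z_f^n|U).
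\end{aligned}
$$

They satisfy $\lambda_{\rm cr}\le\lambda\le\lambda_{\rm sem}$ and $\lambda_{\rm msg}\le\lambda_{\rm sem}$. The measure $\lambda_{\rm msg}$ describes a jammer who knows the message and the codeword, but whose strategy cannot depend on $u$.

*Remark 1.* A randomized strategy is a mixture of deterministic ones. The error is linear and the leakage is convex under mixing. Hence allowing randomized admissible strategies changes none of these quantities.

**Definition 4 (Shielded letters).** Put $V_0(z|x)=V(z|x,s_0)$. A letter $x$ is *shielded* if $V(\cdot|x,s)=V_0(\cdot|x)$ for all $s$. We write $\mathcal X_0$ for the set of shielded letters and put

$$
\mathcal P_0=\Big\{p\in\mathcal P(\mathcal X):\ p(\mathcal X_0)=1,\ \sum_xp(x)g(x)\le\Gamma\Big\}.
$$

The state may affect Bob's channel arbitrarily on shielded letters. For $\theta\in\mathcal P(\mathcal S|\mathcal X)$, let $W_\theta(y|x)=\sum_s\theta(s|x)W(y|x,s)$. These channels form the row convex closure. The rules that the jammer can afford against the input distribution $p$ are

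$$
\Theta(p)=\Big\{\theta:\ \sum_{x,s}p(x)\theta(s|x)\ell(s)\le\Lambda\Big\}.
$$

Given a law $P=P_{Q\Psi X}$ on finite sets, let $Y_\theta$ and $Z$ be generated from $X$ by $W_\theta$ and $V_0$. Define

$$
G(P,\theta)=I(\Psi;Y_\theta|Q)-I(\Psi;Z|Q),\qquad
\Phi(p,\theta)=\max_{P:\,P_X=p}G(P,\theta).
$$

## III. Main Results

### A. Capacity Formula for the General Case

**Theorem 1.** *For every AVWC as in Definition 1, the capacity $C$ equals*

$$
C^*:=\max_{P_{Q\Psi X}:\,P_X\in\mathcal P_0}\Big(\min_{\theta\in\Theta(P_X)}I(\Psi;Y_\theta|Q)-I(\Psi;Z|Q)\Big)
=\max_{p\in\mathcal P_0}\min_{\theta\in\Theta(p)}\Phi(p,\theta), \tag{2}
$$

*where $C^*=0$ if $\mathcal P_0$ is empty. It suffices that $\Psi$ takes $|\mathcal X|$ values and $Q$ takes $|\mathcal X|^2|\mathcal S|$ values. Moreover:*

*(a) Every rate $0<R<C^*$ is achieved with exponentially small $\hat e$ and $\lambda_{\rm sem}$, using uniform CR with $\log|\mathcal U_n|\le 2n\log(2|\mathcal X|)+2\log n$.*

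*(b) Every code sequence with $\bar e\to0$ and $\min\{\lambda_{\rm cr},\lambda_{\rm msg}\}=o(n)$ satisfies $\limsup\frac1n\log J_n\le C^*$.*

*Proof.* See Appendices B and D. ∎

Formula (2) differs from (1) in two ways. First, the input is confined to $\mathcal X_0$. If a positive fraction of other letters is sent, the jammer can forward linearly many message bits to Eve.

Second, there is a time sharing variable $Q$. It is drawn from the CR, so the jammer learns about it only through $X^n$. A conditioning variable of this kind occurs in the upper bound of [9] for jammers without side information.

**Corollary 1.** *Suppose that $\mathcal P_0$ is nonempty.*

*(i) In the unconstrained case,*

$$
C=\min_{\theta\in\mathcal P(\mathcal S|\mathcal X)}C_S\big(W_\theta|_{\mathcal X_0},\,V_0|_{\mathcal X_0}\big). \tag{3}
$$

*(ii) Suppose that every $W_\theta$ is less noisy than $V_0$ on $\mathcal X_0$, that is, $I(A;Y_\theta)\ge I(A;Z)$ for all $P_{AX}$ with $X\in\mathcal X_0$. Then, with or without constraints,*

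$$
C=\max_{P_X\in\mathcal P_0}\Big(\min_{\theta\in\Theta(P_X)}I(X;Y_\theta)-I(X;Z)\Big).
$$

*Proof.* (i) Here $\Theta(p)$ does not depend on $p$. By Lemma 2(i) and the minimax theorem, the maximum and minimum on the right of (2) can be exchanged. For fixed $\theta$, an average over $Q$ is at most its largest term. Thus $\max_{p\in\mathcal P_0}\Phi(p,\theta)$ is the secrecy capacity in (3).

(ii) By the chain rule,

$$
G(P,\theta)=[I(X;Y_\theta)-I(X;Z)]-[I(Q;Y_\theta)-I(Q;Z)]-[I(X;Y_\theta|Q,\Psi)-I(X;Z|Q,\Psi)].
$$

The last two brackets are nonnegative. They vanish for constant $Q$ and $\Psi=X$. ∎

*Remark 2 (Discontinuity).* If $|\mathcal S|,|\mathcal Z|\ge2$, then $\mathcal X_0$ is empty for an open dense set of channels $V$. For such alphabets, the capacity is therefore discontinuous wherever it is positive. This contrasts with the continuity proved in [8] for jammers without side information.

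### B. The Amount of Common Randomness

The linear order of the CR in Theorem 1(a) cannot be improved in general.

**Theorem 2.** *Let $\mathcal X=\mathcal S=\mathcal Y=\{0,1\}$, $Y=X\oplus S$, $\ell(s)=s$, $g=0$, and $0<\Lambda<\frac12$. Let Eve see $X$ with probability $\alpha$ and an erasure otherwise, where*

$$
1-h(\Lambda)<\alpha<(1-2\Lambda)^2 .
$$

*Then $C=C_S(\mathrm{BSC}(\Lambda),V_0)>0$, where $\mathrm{BSC}(r)$ is the binary symmetric channel with crossover probability $r$. Furthermore, there is $\rho=\rho(\Lambda,\alpha)>0$ such that every code sequence with $\hat e\to0$ and $I(J;Z^n|U)=o(n)$ satisfies*

$$
\limsup_{n\to\infty}\frac1n\big(\log J_n-\log|\mathcal U_n|\big)\le C-\rho .
$$

*Proof.* See Appendix E. ∎

For instance, $\Lambda=\frac14$ and $\alpha=\frac15$ satisfy the assumption. Codes whose rates tend to $C$ then need at least $\rho n-o(n)$ bits of CR, although Eve knows all of these bits.

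## IV. Discussion

In this section all channels are unconstrained.

### A. Relation to the Best Channel Assumption

In [1], a *best channel to the eavesdropper* is a channel $V_{\theta^*}(z|x)=\sum_s\theta^*(s|x)V(z|x,s)$ with the following property. For every $n$, the channel from $x^n$ to Eve under any jamming strategy is a degraded version of $V_{\theta^*}^n$.

**Proposition 1.** *A best channel exists if and only if $\mathcal X_0=\mathcal X$, or the rows of some $V_{\theta^*}$ have pairwise disjoint supports. In the second case $C=0$.*

*Proof.* Both conditions are sufficient. In the first case all strategies give Eve the same channel. In the second, the output of $V_{\theta^*}^n$ determines $x^n$. In that case $Z$ also determines $X$ on $\mathcal X_0$, so (2) vanishes.

Conversely, let $V_{\theta^*}$ be a best channel. Suppose that $V(\cdot|a,s_1)\ne V(\cdot|a,s_0)$ for some $a,s_1$, and that two rows $b\neq b'$ of $V_{\theta^*}$ overlap. Under $V_{\theta^*}^n$, the inputs $(a,\dots,a,b)$ and $(a,\dots,a,b')$ produce output laws at a fixed $\ell_1$ distance smaller than 2. If the jammer answers the first input with $s_0^n$ and the second with $s_1^n$, the distance tends to 2. Degrading cannot increase this distance, so we have a contradiction. ∎

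In the numerical example in the discussion section of [1], the state changes every row of $V$. Thus $\mathcal X_0=\emptyset$, and the capacity of Definition 3 is zero rather than the reported value of about $0.26$.

### B. Example

The variable $Q$ is needed even when Eve's channel has no state.

**Example 1.** Let $\mathcal X=\mathcal Y=\mathbb Z_{64}$, $\mathcal S=\mathbb Z_{64}\setminus\{0\}$, and $Y=X+S$. Eve sees $X$ with probability $1/70$ and an erasure otherwise. A best channel exists because $\mathcal X_0=\mathcal X$. We show that **(1) equals $0$, whereas $C\ge1/630$.** Note that the $W_\theta$ are exactly the channels with $W_\theta(x|x)=0$ for all $x$.

*Lower bound on $C$.* Let $Q$ be a uniformly random two-element subset of $\mathcal X$, and let $\Psi=X$ be uniform on $Q$. Given $X$, the other element of $Q$ is uniform on 63 letters and independent of $Y_\theta$. So $\Pr\{Y_\theta\in Q\}=1/63$ for every $\theta$. On this event, $(Q,Y_\theta)$ determines $X$. Hence $I(X;Y_\theta|Q)\ge1/63$, while $I(X;Z|Q)=1/70$. Theorem 1 gives $C\ge1/630$.

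*Evaluation of (1).* Fix $P_{\Psi X}$ with marginal $p$. Let $\mathcal A$ consist of the 32 least likely letters, so that $p(y)\le1/33$ on $\mathcal A$. Choose $W_\theta(\cdot|x)$ uniform on $\mathcal A\setminus\{x\}$.

Let $r=P_{X|\Psi=\psi}$ and $\Delta=r-p$, and let $\bar\Delta$ be the mean of $\Delta$ over $\mathcal A$. For $y\in\mathcal A$,

$$
rW_\theta(y)-pW_\theta(y)=-\frac{\Delta(y)-\bar\Delta}{31},\qquad
pW_\theta(y)\ge\frac{1-p(y)}{32}\ge\frac1{33}.
$$

Measure divergences in nats. Bounding relative entropy by the $\chi^2$ divergence gives

$$
D(rW_\theta\|pW_\theta)\le\frac{33}{961}\sum_{y\in\mathcal A}\Delta(y)^2 .
$$

On the other hand, $D(r\|p)$ is the sum over the support of $p$ of the nonnegative terms

$$
r(y)\ln\frac{r(y)}{p(y)}-r(y)+p(y)=\Delta(y)^2\int_0^1\frac{(1-t)\,dt}{(1-t)p(y)+t\,r(y)} .
$$

Outside this support, $\Delta(y)=0$. For $y\in\mathcal A$, the integral is at least its value at $p(y)=1/33$ and $r(y)=1$. That value is $(33/32)^2(\ln33-32/33)>5/2$. Therefore

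$$
D(rW_\theta\|pW_\theta)\le\frac{66}{4805}D(r\|p)\le\frac1{70}D(r\|p).
$$

Averaging over $\psi$ yields $I(\Psi;Y_\theta)\le I(\Psi;X)/70=I(\Psi;Z)$. So (1) is zero.

Thus [1, Theorem 1] does not hold as stated. The auxiliary variables in its converse depend on $\theta$, whereas the order of optimization in (1) requires one choice that works for all $\theta$.

### C. Summary

We have determined the CR assisted secrecy capacity, in the sense of [1], for all finite AVWCs with a codeword-aware jammer. The same value holds with leakage averaged over the CR, provided the jammer also knows the message.

One variant is not covered: the criterion $\max_{f\in\mathcal F}I(J;Z_f^n|U)\to0$, in which the strategy depends on neither $j$ nor $u$. Its capacity can be larger. Take $Y=X\in\{0,1\}^2$ and $Z=S\in\{0,1\}$, so that $C=0$. Let $U$ be a uniformly random bijection of $\{0,1\}^{2n}$, and let Alice send the preimage of her message padded with random bits. Then $X^n$ is uniform and independent of $U$, and $J$ is a universal hash of $X^n$. Eve receives only $n$ bits, so privacy amplification [12] makes every rate below 1 secure in this weaker sense. We leave the capacity of this variant open.

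## Appendix A. Standard Tools

We use Fano's and Pinsker's inequalities and the following facts.

- **Bounded differences** [13]. Let $F$ be a function of $m$ independent variables that changes by at most $c$ when one variable is changed. Then $\Pr\{F-\mathbb EF\ge t\}\le e^{-2t^2/(mc^2)}$. This includes Hoeffding's inequality.
- **Support lemma** [11, Lemma 15.4]. Given $m$ continuous functions on a probability simplex, any mixture of points can be replaced by a mixture of at most $m$ points with the same $m$ averages.
- **Helly's theorem.** If a family of compact convex sets in $\mathbb R^d$ has empty intersection, then so has some subfamily of at most $d+1$ sets.
- **Minimax theorem** [14]. On compact convex sets, $\max\min=\min\max$ holds for a function that is concave and upper semicontinuous in the maximized variable, and convex and lower semicontinuous in the other.
- **Continuity of entropy** [11, Lemma 2.7]. If $\|P_1-P_2\|=\epsilon\le\frac12$ on a set of size $m$, then $|H(P_1)-H(P_2)|\le\epsilon\log(m/\epsilon)$.
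- **Mrs. Gerber's lemma** [15]. The function $v\mapsto h(h^{-1}(v)*r)$ is convex on $[0,1]$. Here $a*r=a(1-r)+(1-a)r$, and $h^{-1}$ takes values in $[0,\frac12]$.

The next lemma is the single letterization of [3].

**Lemma 1.** *Let $(A,B,X^n)$ be finite random variables, and put $\bar p=\frac1n\sum_iP_{X_i}$. Let $Y^n$ and $Z^n$ be generated independently from $X^n$ by $W_\theta^n$ and $V_0^n$. With $Q_i=(B,Y^{i-1},Z_{i+1}^n)$,*

$$
I(A;Y^n|B)-I(A;Z^n|B)=\sum_{i=1}^n\big[I(A;Y_i|Q_i)-I(A;Z_i|Q_i)\big]\le n\,\Phi(\bar p,\theta).
$$

*Proof.* The $i$th term equals $I(A;Y^i,Z_{i+1}^n|B)-I(A;Y^{i-1},Z_i^n|B)$, so the sum telescopes. Given $X_i$, the pair $(Y_i,Z_i)$ is independent of $(A,Q_i)$. For the inequality, take an independent uniform index $K$ and set $Q=(K,Q_K)$, $\Psi=A$, $X=X_K$. ∎

## Appendix B. Properties of the Capacity Expression

For $0\le\eta<\Lambda$, let $M_\eta(p)$ be the minimum of $\Phi(p,\theta)$ over the rules $\theta$ whose expected cost under $p$ is at most $\Lambda-\eta$. Note that $0\le\Phi\le\log|\mathcal X|$.

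**Lemma 2.**

*(i) The maximum defining $\Phi$ is attained with $Q$ and $\Psi$ taking $|\mathcal X|$ values each. The function $\Phi$ is jointly upper semicontinuous, concave in $p$, and convex and continuous in $\theta$.*

*(ii) For each $p$, we have $\max_{P:P_X=p}\min_{\theta\in\Theta(p)}G(P,\theta)=M_0(p)$. The maximum is attained within the cardinality bounds of Theorem 1.*

*(iii) If $p_n\to p$ and $\eta_n\to0$, then $\limsup_n M_{\eta_n}(p_n)\le M_0(p)$.*

*Proof.* (i) Put $\varphi(r)=H(rW_\theta)-H(rV_0)$. The contribution of $Q=q$ to $G$ is

$$
\varphi(P_{X|q})-\sum_\psi P(\psi|q)\,\varphi(P_{X|q,\psi}).
$$

For each $q$, the support lemma preserves $P_{X|q}$ and this sum with $|\mathcal X|$ values of $\Psi$. A second application, to the laws $P_{\Psi X|q}$, preserves $p$ and $G$ with $|\mathcal X|$ values of $Q$.

Laws with these alphabet sizes form a compact set, and $G$ is continuous in $(P,\theta)$. This gives attainment and both continuity statements. Each $G(P,\cdot)$ is convex, hence so is $\Phi(p,\cdot)$. Finally, if laws are mixed and the mixing index is included in $Q$, their values of $G$ are averaged. This gives concavity in $p$.

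(ii) The inequality "$\le$" is immediate. Let $\epsilon>0$, and let $P$ range over the laws from (i) with marginal $p$. The compact convex sets

$$
\{\theta\in\Theta(p):G(P,\theta)\le M_0(p)-\epsilon\}
$$

have empty intersection. They lie in an affine space of dimension $|\mathcal X|(|\mathcal S|-1)$. By Helly's theorem there are $P_1,\dots,P_m$, with $m\le|\mathcal X||\mathcal S|$, such that $\max_kG(P_k,\theta)>M_0(p)-\epsilon$ on $\Theta(p)$.

The minimax theorem gives weights $\pi_k$ with $\sum_k\pi_kG(P_k,\theta)\ge M_0(p)-\epsilon$ on $\Theta(p)$. Include $k$ in $Q$. Now let $\epsilon\to0$ and use compactness.

(iii) Let $\theta$ attain $M_0(p)$. Let $\theta_\beta$ play $s_0$ with probability $\beta>0$ and follow $\theta$ otherwise. Its cost under $p$ is at most $(1-\beta)\Lambda<\Lambda$, so it is feasible for $M_{\eta_n}(p_n)$ for large $n$. By upper semicontinuity, $\limsup_nM_{\eta_n}(p_n)\le\Phi(p,\theta_\beta)$. Let $\beta\to0$ and use upper semicontinuity again. ∎

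By (iii), $M_0$ attains its maximum on $\mathcal P_0$ if this set is nonempty. By (ii), the two expressions in (2) agree.

## Appendix C. Signalling from the Jammer to the Eavesdropper

For $a\notin\mathcal X_0$, fix a state $s_1$ and an output $z^*$ with

$$
\gamma:=V(z^*|a,s_1)-V(z^*|a,s_0)>0 .
$$

**Lemma 3.** *Consider any code, and put $\bar p(a)=\frac1n\sum_i\Pr\{X_i=a\}$. Let $1\le k\le n$ be an integer with $2^k\le J_n$ and $k\,\ell(s_1)\le n\Lambda$. Then*

$$
\frac k2\,\gamma^2\,\bar p(a)^2-1\ \le\ \lambda_{\rm msg}\ \le\ \lambda_{\rm cr}+1+n\,\bar e\log|\mathcal Z| .
$$

*Proof.* **Lower bound.** Put $a_i=\Pr\{X_i=a\}$, and let $\mathcal I$ consist of $k$ positions with the largest $a_i$. Let $B=(B_i)_{i\in\mathcal I}$ be the binary expansion of $J$ modulo $2^k$. Each value of $B$ has probability at most $2\cdot2^{-k}$, so $H(B)\ge k-1$.

Let $D$ be an independent uniform element of $\{0,1\}^{\mathcal I}$, and put $B'=B\oplus D$. Then $B'$ is uniform and independent of $X^n$. The jammer plays $s_1$ at those $i\in\mathcal I$ where $X_i=a$ and $B_i'=1$. He plays $s_0$ everywhere else. For each fixed value of $D$, this is a strategy in $\mathcal F'$. Hence

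$$
\begin{aligned}
\lambda_{\rm msg}&\ge I(B;Z^n|U,D)=H(B)-H(B'|Z^n,U,D)\\
&\ge k-1-\sum_{i\in\mathcal I}H(B_i'|Z_i)=\sum_{i\in\mathcal I}I(B_i';Z_i)-1 .
\end{aligned}
$$

Since $B_i'$ and $X_i$ are independent,

$$
\Pr\{Z_i=z^*|B_i'=1\}-\Pr\{Z_i=z^*|B_i'=0\}=\gamma a_i .
$$

Pinsker's inequality gives $I(B_i';Z_i)\ge\gamma^2a_i^2/2$. By convexity and the choice of $\mathcal I$, we have $\sum_{i\in\mathcal I}a_i^2\ge k\bar p(a)^2$.

**Upper bound.** Fix $f\in\mathcal F'$. For given $u$, consider the following strategy. The jammer draws a private sample from $W^n(\cdot|x^n,s_0^n)$ and applies Bob's decoder for $u$. This gives an estimate $\tilde J$, chosen arbitrarily if the sample lies in no decoding set. He then plays $f(\tilde J,x^n)$.

For each $u$, this is a randomized strategy depending on $x^n$ alone. Its output $\tilde Z^n$ therefore satisfies $I(J;\tilde Z^n|U)\le\lambda_{\rm cr}$. Also $\Pr\{\tilde J\ne J\}\le\bar e$.

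Couple the outputs so that $\tilde Z^n=Z_f^n$ whenever $\tilde J=J$. By Fano's inequality,

$$
I(J;Z_f^n|U)\le I(J;\tilde Z^n|U)+H(Z_f^n|\tilde Z^n)\le\lambda_{\rm cr}+1+n\,\bar e\log|\mathcal Z| .\qquad∎
$$

## Appendix D. Proof of Theorem 1

Parts (a) and (b) together imply $C=C^*$. Subsections 1–4 prove (a), and Subsection 5 proves (b).

### 1. Codebook Generation and Decoding Regions

Let $0<R<C^*$. Choose $P$ with $p=P_X\in\mathcal P_0$ and $\min_{\theta\in\Theta(p)}G(P,\theta)>R$. We may assume that

$$
\mathbb E_p\,g<\Gamma\quad\text{or}\quad g\le\Gamma\text{ on }\operatorname{supp}p. \tag{4}
$$

Indeed, if (4) fails, some letter in $\operatorname{supp}p$ has cost below $\Gamma$. Add a new value of $Q$, of probability $\beta$, on which $X$ is this letter. This multiplies $G$ by $1-\beta$ and makes the input constraint strict. As $\beta\to0$, every limit point of the minimizing rules lies in $\Theta(p)$. So the minimum still exceeds $R$ for small $\beta$.

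Put $I_B=\min_{\theta\in\Theta(p)}I(\Psi;Y_\theta|Q)$ and $I_E=I(\Psi;Z|Q)$. Choose $\eta>0$ with $R<I_B-I_E-4\eta$, and set

$$
J_n=\lfloor2^{n(I_B-I_E-4\eta)}\rfloor,\qquad L_n=\lceil2^{n(I_E+2\eta)}\rceil .
$$

Draw $Q^n\sim P_Q^n$. Given $Q^n$, draw independent words $\Psi_{jl}^n\sim P_{\Psi|Q}^n(\cdot|Q^n)$ for $j\le J_n$ and $l\le L_n$. For now, this entire codebook, including $Q^n$, is the CR.

To send $j$, Alice picks $l$ uniformly and draws $\tilde X^n\sim P_{X|Q\Psi}^n(\cdot|Q^n,\Psi_{jl}^n)$. She sends $\tilde X^n$ if it is admissible, and a fixed admissible word in $\mathcal X_0^n$ otherwise. Averaged over the CR, $\tilde X^n$ has law $p^n$. By (4), replacement has exponentially small probability.

For a distribution $t$ on $\operatorname{supp}p\times\mathcal S$, put

$$
\mu_t(q,\psi,y)=\sum_{x,s}t(x,s)P(q,\psi|x)W(y|x,s).
$$

The compact set $\mathcal K=\{\mu_t:t_X=p,\ \mathbb E_t\ell\le\Lambda\}$ consists of the laws of $(Q,\Psi,Y_\theta)$ with $\theta\in\Theta(p)$. Let $\mathcal K_\delta$ be its closed $\delta$-neighbourhood among distributions. Choose $\delta>0$ such that $I_\mu(\Psi;Y|Q)\ge I_B-\eta$ for all $\mu\in\mathcal K_\delta$. By compactness, there is $\delta'>0$ with

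$$
\|t_X-p\|\le\delta',\quad\mathbb E_t\ell\le\Lambda\quad\Longrightarrow\quad\mu_t\in\mathcal K_{\delta/2}. \tag{5}
$$

Bob outputs $j$ if it is the only message for which some triple $(Q^n,\Psi_{jl}^n,y^n)$ has its type in $\mathcal K_\delta$.

### 2. Error Analysis

Fix $j$ and $f\in\mathcal F$. Outside an event of exponentially small probability, $\tilde X^n$ is admissible and has type within $\delta'$ of $p$. Condition on $l$ and on such a value $\tilde X^n=x^n$.

The sequence $s^n=f(x^n)$ is now fixed. The triples $(Q_i,\Psi_{jl,i},Y_i)$ are independent, with laws $P(q,\psi|x_i)W(y|x_i,s_i)$. Their expected type is $\mu_t$, where $t$ is the type of $(x^n,s^n)$. By (5) and Hoeffding's inequality, their type lies in $\mathcal K_\delta$ except with exponentially small probability, uniformly in $(x^n,s^n)$.

Next let $j'\ne j$. Given $Q^n$, the word $\Psi_{j'l'}^n$ is independent of $Y^n$. For fixed $(q^n,y^n)$, at most $2^{nH_\mu(\Psi|Q,Y)}$ words produce the joint type $\mu$. Each has probability at most $2^{-nH_\mu(\Psi|Q)}$. The probability that some wrong message passes Bob's test is therefore at most

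$$
\operatorname{poly}(n)\,J_nL_n\,2^{-n(I_B-\eta)}\le\operatorname{poly}(n)\,2^{-n\eta}.
$$

None of these bounds depends on $j$ or $f$. So $\hat e$ is exponentially small.

### 3. Leakage Analysis

Every transmitted word lies in $\mathcal X_0^n$. Hence Eve's channel is $V_0^n$, whatever the jammer does. We use the standard soft covering argument [16], [17], followed by a doubly exponential concentration bound in the spirit of [8], [9].

Let $K(\cdot|q^n,\psi^n)=P_{Z|Q\Psi}^n(\cdot|q^n,\psi^n)$ and $\Omega(\cdot|q^n)=P_{Z|Q}^n(\cdot|q^n)$. Let $\tilde K$ be Eve's actual output law given $(q^n,\psi^n)$, including the replacement step. Define

$$
\Delta_j=\Big\|\frac1{L_n}\sum_l\tilde K(\cdot|Q^n,\Psi_{jl}^n)-\Omega(\cdot|Q^n)\Big\| .
$$

Put $\tau=2^{n(I_E+\eta)}$. Split $K=K_1+K_2$, where $K_1=K\,\mathbf 1\{K\le\tau\Omega\}$. Given $Q^n$ and $z^n$, the mean of $K$ over a random codeword is $\Omega$, and the variance of $K_1$ is at most $\tau\Omega^2$. Thus the average of $L_n$ independent copies of $K_1$ deviates from its mean by at most $\Omega\sqrt{\tau/L_n}$ in expectation. For $K_2$ we use the triangle inequality. Summing over $z^n$ gives

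$$
\mathbb E\Delta_j\le\sqrt{\tau/L_n}+2\Pr\Big\{\sum_{i=1}^n\log\frac{P(Z_i|Q_i,\Psi_i)}{P(Z_i|Q_i)}>n(I_E+\eta)\Big\}+2\Pr\{\text{replacement}\}.
$$

In the middle term, the triples are i.i.d. with law $P_{Q\Psi Z}$, and the summands are bounded with mean $I_E$. All three terms are exponentially small. So $\mathbb E\Delta_j\le2^{-2bn}$ for some $b\in(0,\eta/2)$ and all large $n$.

The conditional mean $\mathbb E[\Delta_j|Q^n]$ does not depend on $j$. By Markov's inequality, it exceeds $2^{-bn}$ with probability at most $2^{-bn}$. Changing one codeword changes $\Delta_j$ by at most $2/L_n$, so

$$
\Pr\big\{\Delta_j\ge\mathbb E[\Delta_j|Q^n]+2^{-bn}\,\big|\,Q^n\big\}\le e^{-L_n2^{-2bn}/2}\le e^{-2^{n\eta}/2}.
$$

By the union bound, the event $\{\max_j\Delta_j\le2\cdot2^{-bn}\}$ has probability at least $\frac12$ for large $n$.

Condition the CR on this event. This at most doubles $\hat e$. For every remaining codebook and every $P_J$, the law of $Z^n$ given $J=j$ is within $\epsilon_n=4\cdot2^{-bn}$ of the law of $Z^n$. Continuity of entropy gives

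$$
\lambda_{\rm sem}\le\epsilon_n\log\big(|\mathcal Z|^n/\epsilon_n\big),
$$

which is exponentially small.

### 4. Reduction of the Common Randomness

We adapt Ahlswede's sampling argument [18]. Put

$$
\phi_u(j,x^n,s^n)=E_u(x^n|j)\,W^n(\mathcal D_{j,u}^c|x^n,s^n)\in[0,1].
$$

Then $\hat e=\max_j\sum_{x^n}\max_{s^n}\mathbb E\,\phi_U(j,x^n,s^n)$, where $s^n$ ranges over admissible sequences.

Draw $n^2(2|\mathcal X|)^{2n}$ independent samples of the conditioned CR. For a fixed triple $(j,x^n,s^n)$, the sample mean of $\phi$ exceeds its expectation by $(2|\mathcal X|)^{-n}$ with probability at most $e^{-2n^2}$. There are only exponentially many triples, so for some sample no such deviation occurs.

Use a uniform index into this sample as the CR. The error grows by at most $2^{-n}$. The leakage bound holds for each codebook and is therefore preserved. This proves (a).

### 5. Converse

Take codes as in (b). If $\bar e\le\frac12$, then $J_n\le2|\mathcal Y|^n$. We may thus pass to a subsequence on which $\frac1n\log J_n$ converges to its finite upper limit $R$. Assume $R>0$, since otherwise there is nothing to prove.

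**Unshielded letters are rare.** The upper bound in Lemma 3 gives $\lambda_{\rm msg}=o(n)$. Since $R>0$ and $\Lambda>0$, the lower bound applies with $k=\lfloor\sigma n\rfloor$ for some fixed $\sigma>0$. Hence $\bar p(a)\to0$ for every $a\notin\mathcal X_0$. Let $T$ be the type of $X^n$. By Markov's inequality, there are $\zeta_n\to0$ with

$$
\Pr\{T(\mathcal X\setminus\mathcal X_0)>\zeta_n\}\to0. \tag{6}
$$

**A memoryless attack for each type.** Put $\eta_n=n^{-1/4}$, and let $\theta_t$ attain $M_{\eta_n}(t)$. Given an input $x^n$ of type $t$, draw $S^n\sim\theta_t^n(\cdot|x^n)$, and let $Y^n$ be Bob's output.

By Chebyshev's inequality, $S^n$ is inadmissible with probability $O(n^{-1/2})$. Replacing it by $s_0^n$ in that case gives an admissible strategy. So decoding from $Y^n$ fails with probability at most $\bar e+o(1)$.

Independently given $X^n$, let $Z^n$ be Eve's output under $s_0^n$. Then $I(J;Z^n|U)\le\lambda_{\rm msg}=o(n)$. We obtain

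$$
\begin{aligned}
\log J_n&\overset{(i)}\le I(J;Y^n|U)-I(J;Z^n|U)+o(n)\\
&\overset{(ii)}\le I(J;Y^n|U,T)-I(J;Z^n|U,T)+o(n)\\
&\overset{(iii)}\le n\,\mathbb E\,M_{\eta_n}(T)+o(n).
\end{aligned}
$$

Step (i) is Fano's inequality. Step (ii) holds because conditioning on $T$ changes each term by at most $H(T)\le|\mathcal X|\log(n+1)$. Step (iii) is Lemma 1, applied given $T=t$. Under this condition the channels are $W_{\theta_t}^n$ and $V_0^n$, and the average input law is $t$.

Let $t_n$ maximize $M_{\eta_n}$ among the types of admissible inputs with $t(\mathcal X\setminus\mathcal X_0)\le\zeta_n$. By (6), such types exist for large $n$, and $\mathbb E\,M_{\eta_n}(T)\le M_{\eta_n}(t_n)+o(1)$. Every limit point of $(t_n)$ lies in $\mathcal P_0$, which is therefore nonempty. Lemma 2(iii) now gives $R\le\max_{p\in\mathcal P_0}M_0(p)=C^*$. ∎

## Appendix E. Proof of Theorem 2

### 1. The Capacity

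Put $c(r)=C_S(\mathrm{BSC}(r),V_0)$. Flipping with probability $\Lambda$ is a rule in every $\Theta(p)$. So $C\le c(\Lambda)$ by Theorem 1.

For the reverse inequality, let $(\Psi,X')$ attain $c(\Lambda)$. Let $Q$ be an independent uniform bit, and put $X=X'\oplus Q$. A rule is a pair of flip probabilities, and it is affordable if their mean $r$ is at most $\Lambda$. The function $G(P,\cdot)$ is convex and invariant under exchanging the two probabilities. It is therefore at least its value at $\mathrm{BSC}(r)$. By data processing, this is at least its value at $\mathrm{BSC}(\Lambda)$, which is $c(\Lambda)$. Hence $C=c(\Lambda)$.

If $\Psi$ is a uniform bit and $X$ is its output through $\mathrm{BSC}(\frac{1-t}2)$, then

$$
I(\Psi;Y)-I(\Psi;Z)=\frac{(1-2\Lambda)^2-\alpha}{2\ln2}\,t^2+O(t^4).
$$

So $C>0$. The function $c$ is convex and $c(\frac12)=0$. Thus $c(r)<C$ for $\Lambda<r\le\frac12$.

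### 2. Setup

The idea is as follows. With little CR, secrecy forces the input bits to remain uncertain given the message and Bob's output. This uncertainty makes random flips less effective than adversarial ones. Part of the code must then withstand random noise above $\Lambda$, which limits its rate.

Define $r_0\in(0,\Lambda)$ by $1-h(r_0)=\alpha$, and put $\varepsilon_0=h^{-1}(C/2)>0$. Choose $r_1\in(\Lambda,\frac12)$ so close to $\Lambda$ that

$$
\kappa:=\Lambda-r_1+2\varepsilon_0(r_1-r_0)>0 .
$$

Set $\rho=C-\max\{C/2,\,c(r_1)\}>0$. Suppose, for a contradiction, that along a subsequence

$$
\frac1n\log\frac{J_n}{|\mathcal U_n|}\to R>\max\{C/2,\,c(r_1)\}. \tag{7}
$$

As before, $\log J_n=O(n)$. Since $J$ and $U$ are independent, $I(J;Z^n)\le I(J;Z^n|U)=o(n)$.

Let $\mathcal D_j=\bigcup_u\mathcal D_{j,u}$. Each word lies in at most $|\mathcal U_n|$ of these sets. So for any joint law of $(J,Y^n)$, Fano's inequality for lists gives

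$$
H(J|Y^n)\le1+\log|\mathcal U_n|+\Pr\{Y^n\notin\mathcal D_J\}\log J_n. \tag{8}
$$

Using the Hamming distance, with $\operatorname{dist}(\cdot,\emptyset)=\infty$, define the 1-Lipschitz functions

$$
d_j(y^n)=\min\{n\Lambda,\ \operatorname{dist}(y^n,\mathcal D_j^c)\}.
$$

If $d_j(x^n)<n\Lambda$, the jammer can move $x^n$ out of $\mathcal D_j$, which causes an error for every $u$. Hence

$$
\Pr\{d_J(X^n)=n\Lambda\}\ge1-\hat e. \tag{9}
$$

### 3. Secrecy Forces Uncertainty about the Input

Let $Y_r^n=X^n\oplus N_r^n$, where $N_r^n$ is independent i.i.d. Bernoulli$(r)$ noise. Since $r_0<\Lambda$, (9) implies $\Pr\{Y_{r_0}^n\in\mathcal D_J\}\to1$. By (8), $I(J;Y_{r_0}^n)\ge nR-o(n)$.

Mrs. Gerber's lemma gives $h(a*r_0)-h(r_0)\le(1-h(r_0))h(a)=\alpha h(a)$. That is, $I(X;Y_{r_0})\le I(X;Z)$ for every law of one input bit. The identity in Lemma 1, with $A=X^n$, extends this to $I(X^n;Y_{r_0}^n)\le I(X^n;Z^n)$. Therefore

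$$
\begin{aligned}
nR-o(n)&\le I(J;Y_{r_0}^n)-I(J;Z^n)\\
&=I(X^n;Y_{r_0}^n)-I(X^n;Z^n)+H(X^n|J,Y_{r_0}^n)-H(X^n|J,Z^n)\\
&\le H(X^n|J,Y_{r_0}^n).
\end{aligned}
$$

Let $Y_{r,\setminus i}$ denote $Y_r^n$ without its $i$th coordinate. Let $\varepsilon_i(r)\le\frac12$ be the least error probability in guessing $X_i$ from $(J,Y_{r,\setminus i})$, and put $\varepsilon(r)=\frac1n\sum_i\varepsilon_i(r)$. Fano's inequality and concavity of $h$ give

$$
H(X^n|J,Y_{r_0}^n)\le\sum_iH(X_i|J,Y_{r_0,\setminus i})\le n\,h(\varepsilon(r_0)).
$$

Since $R>C/2$, we have $\varepsilon(r_0)\ge\varepsilon_0$ for large $n$. Additional noise cannot improve the guess, so

$$
\varepsilon(r)\ge\varepsilon_0\qquad\text{for }r_0\le r\le\tfrac12. \tag{10}
$$

### 4. Part of the Code Withstands More Noise

Let $m(r)=\mathbb E\,d_J(Y_r^n)$. Let $b_i(J,Y_{r,\setminus i})\in[-1,1]$ be the change in $d_J$ when coordinate $i$ is switched from 0 to 1. The expectation is multilinear in the $n$ flip probabilities. Differentiating, as in the Margulis–Russo formula, gives

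$$
m'(r)=\sum_i\mathbb E\big[(1-2X_i)\,b_i\big]\ge-\sum_i\mathbb E\,\big|\mathbb E[1-2X_i\,|\,J,Y_{r,\setminus i}]\big|=-n\big(1-2\varepsilon(r)\big).
$$

Integrate over $[0,r_1]$ and use (9) and (10). This yields

$$
m(r_1)\ge n\Lambda(1-\hat e)-nr_1+2n\varepsilon_0(r_1-r_0)=n(\kappa-o(1)).
$$

Let $\mathcal G$ be the event $\{\mathbb E[d_J(Y_{r_1}^n)\,|\,J,X^n]\ge\kappa n/2\}$. Since $d_j\le n/2$, we have $\Pr(\mathcal G)\ge\kappa/2$ for large $n$. A word outside $\mathcal D_J$ has $d_J=0$. The bounded differences inequality, applied to the noise, therefore gives

$$
\Pr\{Y_{r_1}^n\notin\mathcal D_J\,|\,\mathcal G\}\le e^{-\kappa^2n/2}.
$$

Given $\mathcal G$, each message has probability at most $2/(\kappa J_n)$. So $H(J|\mathcal G)\ge\log J_n-\log(2/\kappa)$, and (8) gives

$$
I(J;Y_{r_1}^n|\mathcal G)\ge nR-o(n).
$$

On the other hand, $\Pr(\mathcal G)\,I(J;Z^n|\mathcal G)\le I(J;Z^n)+1=o(n)$.

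The event $\mathcal G$ depends only on $(J,X^n)$, so conditioning on it leaves both channels memoryless. Lemma 1 gives

$$
I(J;Y_{r_1}^n|\mathcal G)-I(J;Z^n|\mathcal G)\le n\,c(r_1).
$$

Hence $R\le c(r_1)$, which contradicts (7). ∎

## References

[1] C. R. Janda, M. Wiese, E. A. Jorswieck, and H. Boche, "Arbitrarily varying wiretap channels with non-causal side information at the jammer," arXiv:2001.03035; journal version in *IEEE Trans. Inf. Theory*, vol. 69, no. 4, pp. 2635–2663, 2023. Unless stated otherwise, we refer to the revised arXiv text, whose Theorem 1 is formula (1).

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," *Proc. IEEE FOCS*, 2004.

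[5] A. D. Sarwate and M. Gastpar, "Channels with nosy 'noise'," *Proc. IEEE ISIT*, 2007.

[6] N. Cai, T. Chan, and A. Grant, "The arbitrarily varying channel when the jammer knows the channel input," *Proc. IEEE ISIT*, 2010.

[7] H. Boche, M. Cai, and N. Cai, "Message transmission over classical quantum channels with a jammer with side information: Message transmission capacity and resources," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] M. Wiese, J. Nötzel, and H. Boche, "A channel under simultaneous jamming and eavesdropping attack—correlated random coding capacities under strong secrecy criteria," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Arbitrarily varying wiretap channels with type constrained states," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[10] H. Boche, N. Cai, Y. Chen, and M. Geitz, "Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels," arXiv:2605.06751, 2026.

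[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[12] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[13] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[14] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[15] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[16] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

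[18] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.
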